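# Sparsity limits for the grouped variables Lasso under mutual coherence

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Gaussian linear regression, the grouped variables Lasso of Chesneau and Hebiri cuts the $p$ variables into artificial blocks of length $d\approx\log p$. Its error bound is never larger than that of the Lasso, but it rests on a stronger assumption on the design. We study how much of this assumption is necessary. Let the mutual coherence be at most $\mu$, where $d\log^3p\le 1/\mu\le p^{1-\gamma}/d$ for a fixed $\gamma>0$ and $p$ is large. The Lasso then handles order $1/\mu$ nonzero coefficients, and prescribed blocks allow only order $1/(\mu d)$ active blocks in the worst case. We prove that, for every design and almost every partition, the bound holds on all supports of up to order $1/(\mu\sqrt d)$ blocks, and that this order is sharp. We also construct a square design on which every partition gives an inconsistent estimator, however it is tuned, at some vector with $O(\sqrt{\log d}/(\mu\sqrt d))$ nonzero coefficients. Finally, we find the exact worst-case order for almost every partition when the spectral norm of the design is bounded as well.

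*Key words:* Lasso, Group Lasso, Mutual coherence, Lower bounds, Sparsity.
*MSC:* Primary: 62J07, Secondary: 60B20.

## 1 Introduction

Consider the linear model

$$Y=X\beta^*+\varepsilon, \tag{1.1}$$

where $X$ is a deterministic $n\times p$ matrix, $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$ and $\beta^*\in\mathbb R^p$ is sparse. An estimator $\hat\beta$ is judged by its prediction error $\|X\hat\beta-X\beta^*\|_n^2$, where $\|a\|_n^2=n^{-1}\sum_ia_i^2$.

The Group Lasso of Yuan and Lin [18] is usually applied to variables that come in natural groups. Chesneau and Hebiri [7] used it differently. They cut the variables into consecutive blocks of length $\lfloor\log p\rfloor$ and showed that an active block then costs no more than a single nonzero coefficient costs the Lasso of Tibshirani [16]. There are never more active blocks than nonzero coefficients, so grouping appears to be free.

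However, the two bounds are proved under different assumptions. Suppose that all correlations between columns are at most $\mu$ in absolute value. The assumption of [7] is then guaranteed for $1/(32\mu)$ nonzero coefficients in the case of the Lasso, but only for $1/(32\mu d)$ active blocks of length $d$. It is natural to ask whether the factor $d$ is real, and whether other blocks would remove it.

The Group Lasso has since been studied in depth. For rates under group versions of the sparse or restricted eigenvalue conditions, see Huang and Zhang [11], Lounici et al. [12] and Bellec et al. [4]. Lower bounds for the Lasso in [12] confirm that grouping can help, and experiments in [11] show that wrong groups can hurt. For deterministic designs, guarantees valid on all supports follow from block coherence; see Eldar et al. [9] and Calderbank et al. [6]. Guarantees valid on most supports are given by Bajwa et al. [1], following Tropp [17] and Chrétien and Darses [8]. These results take the groups as given.

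In this paper the partition is allowed to vary, and the assumptions on the design do not refer to it. In the range $d\log^3p\le1/\mu\le p^{1-\gamma}/d$, we look for the largest number of active blocks up to which a bound of the type proved in [7] holds for all $\beta^*$ and all designs of coherence $\mu$. Up to constants depending on $\gamma$ and $\eta$, the answers are as follows.

| Partition | Admissible number of active blocks |
|---|---|
| Prescribed in advance | $1/(\mu d)$ |
| Almost every partition | $1/(\mu\sqrt d)$ |
| Best partition for the design | between $1/(\mu\sqrt d)$ and $\sqrt{\log d}/(\mu\sqrt d)$ |
| Almost every partition, if the correlation matrix is within $\mu p^{1-\eta}/d$ of $I$ in operator norm, $0<\eta\le\gamma$ | $1/\mu$ |

Sufficiency in the first line is known [7, 9]. The second and fourth lines are the extreme cases of one formula, which we prove to be sharp throughout. The third line leaves a gap, equal to $\sqrt{\log\log p}$ for the block length of [7], which we have not closed. The examples behind the negative results all have $n=p$.

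Section 2 defines the estimator and Section 3 gives the assumptions. The results are stated and compared with earlier work in Section 4, and proved in Section 5.

## 2 The Grouped Variables Lasso (GVL) estimator

The weights used in [7] make the fitted values invariant under rescaling of the columns $x_1,\dots,x_p$ of $X$. We therefore assume that $\|x_j\|_2=1$. Let $d$ divide $p$. A *partition* always means a partition $G=(G_l)_{l\le p/d}$ of $\{1,\dots,p\}$ into blocks of size $d$. It may depend on $X$, but not on $Y$. For $\lambda\ge0$, the GVL estimator is

$$\hat\beta_\lambda\in\underset{\beta\in\mathbb R^p}{\operatorname{Argmin}}\left\{\|Y-X\beta\|_2^2+2\lambda\|\beta\|_G\right\},\qquad \|\beta\|_G=\sum_l\|\beta_{G_l}\|_2. \tag{2.1}$$

- *The Lasso* is the case $d=1$.
- *The estimator of [7]* is the case of consecutive blocks, with $d=\lfloor\log p\rfloor$ and $\lambda$ a multiple of $\sigma\sqrt{\log n+\log p}$.

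The set of active blocks is $\Theta=\{l:\beta^*_{G_l}\ne0\}$. We write $e_j$ for the coordinate vectors, $\mathbf 1_S$ for the indicator vector of a set $S$, and $\|A\|$ for the operator norm of a matrix.

**Comments on the partition.** A statement about most partitions is also a statement about consecutive blocks for most orderings of the columns. In our positive result, the good partitions do not depend on $\beta^*$. Thus $\beta^*$ may be chosen after the partition, and may fill its active blocks.

## 3 Assumptions

Set $H=X'X-I_p$. This matrix has zero diagonal and satisfies $H\succeq-I_p$.

**Assumption (B1).** For some $0<\mu\le1$ and $1/\mu\le N\le p$,

$$\max_{j,k}|H_{j,k}|\le\mu\qquad\text{and}\qquad\|H\|\le p/N.$$

**Assumption (B2).** We have $d\ge2$ and, for some $\gamma\in(0,1)$,

$$d\log^3p\le1/\mu\le p^{1-\gamma}/d.$$

**Remark 3.1** *Since $\|H\|\le\mu p$, Assumption (B1) with $N=1/\mu$ is just the mutual coherence condition. A larger $N$ is additional information on the design.*

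For real $k\ge1$, define

$$J(k)=\min\left\{d,\ \frac{\log p}{\log_+(N/(kd))}\right\},$$

where $\log_+=\max(\log,0)$ and division by zero gives $+\infty$. The function $J$ is continuous and nondecreasing, with values in $[1,d]$. Under (B2), the *critical level* $k_*$ is the unique solution of

$$\mu^2k_*^2\,J(k_*)=1. \tag{3.1}$$

Write $J_*=J(k_*)$. The definition gives

$$\log^3p\le\frac1{\mu\sqrt d}\le k_*\le\frac1\mu,\qquad \frac N{k_*d}\le p^{1/J_*}, \tag{3.2}$$

and the last inequality is an equality when $J_*<d$.

**Examples.** If $N=1/\mu$, then $J_*=d$ and $k_*=1/(\mu\sqrt d)$. If $N\ge p^\eta d/\mu$ for some $\eta>0$, then $J_*\le1/\eta$ and $k_*\ge\sqrt\eta/\mu$. For $d=\lfloor\log p\rfloor$, solving (3.1) gives

$$k_*\asymp\frac1\mu\sqrt{\frac{\log(2+\mu N/\sqrt{\log p})}{\log p}}.$$

## 4 Theoretical properties

The positive constants $c,C,c_0,c_1$ depend only on $\gamma$, and "$p$ large" means $p\ge p_0(\gamma)$.

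### 4.1 Main results

Upper bounds will follow from the inequality

$$\|Xh\|_2^2\ge\frac12\|h\|_2^2-\frac1{64k}\|h\|_G^2\qquad\text{for all }h\in\mathbb R^p, \tag{4.1}$$

through the next statement, which is standard (compare [7, 12]).

**Proposition 4.1** *Suppose that (B1) and (4.1) hold, and that $\mu d\le1$. Let $0<u<1$ and $\lambda\ge2\sigma(\sqrt d+2\sqrt{\log(p/u)})$. If $Card(\Theta)\le k$, then*

$$\mathbb P\left(\|X\hat\beta_\lambda-X\beta^*\|_n^2\le36\,n^{-1}\lambda^2\,Card(\Theta)\right)\ge1-u. \tag{4.2}$$

For $d=\lfloor\log p\rfloor$ and $u=1/(np)$, this is the rate of [7]. Since $|h'Hh|\le\mu\|h\|_1^2\le\mu d\|h\|_G^2$, every partition satisfies (4.1) with $k=1/(64\mu d)$. Theorem 4.1 shows that almost every partition does much better.

**Theorem 4.1** *Suppose that (B1) and (B2) hold and that $p$ is large. Then all but a fraction $p^{-ck_*}$ of the partitions satisfy (4.1) with $k=ck_*$. For each of these partitions, (4.2) holds for every $\beta^*$ with at most $ck_*$ active blocks, with $u$ and $\lambda$ as in Proposition 4.1.*

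To state the lower bounds, we say that a pair $(X,G)$ *fails at* $(s,a)$ if there is a vector $\beta^*$ with at most $s$ nonzero coordinates such that

$$\mathbb P\left(\inf_{\lambda\ge0}\|X\hat\beta_\lambda-X\beta^*\|_n^2\ge2^{-12}a\sigma^2\right)\ge1-e^{-\sqrt p}. \tag{4.3}$$

Here $s$ counts coordinates, so it also bounds the number of active blocks. The infimum is inside the probability, so (4.3) covers every data-driven choice of $\lambda$.

**Theorem 4.2** *Let (B2) hold, let $1/\mu\le N\le p$ and let $p$ be large. There is a $p\times p$ design satisfying (B1) such that $(X,G)$ fails at $(Ck_*,p^{-\gamma/2})$ for all but a fraction $p^{-\gamma}$ of the partitions $G$. If $N=1/\mu$, the same holds with $(Ck_*,1)$.*

With $n=p$, $u=1/p$, the smallest permitted $\lambda$ and $Ck_*$ active blocks, the bound in (4.2) would be $O(\sigma^2p^{-\gamma}\log p)$. It is therefore violated by a power of $p$, and the order $k_*$ in Theorem 4.1 is sharp for every $N$.

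Theorem 4.3 treats a prescribed partition and a partition adapted to the design.

**Theorem 4.3** *Let (B2) hold and let $p$ be large.*

*(i) For every partition $G$, there is a $p\times p$ design satisfying (B1) with $N=p$ such that $(X,G)$ fails at $(5/(\mu d),1)$.*

*(ii) There is a single $p\times p$ design of coherence at most $\mu$ such that, for every partition $G$, the pair $(X,G)$ fails at*

$$\left(\frac{40\sqrt{\log d}}{\mu\sqrt d},\ 1\right).$$

### 4.2 Comparison with the Lasso

Take $d=\lfloor\log p\rfloor$ and the design of Theorem 4.3(ii). For large $p$, the vectors provided by that theorem have fewer than $1/(64\mu)$ nonzero coordinates. By Proposition 4.1 with blocks of size one, the Lasso estimates each of them with prediction error $O(\sigma^2p^{-\gamma})$, with probability at least $1-1/p$. Yet every partition has one such vector at which the optimally tuned GVL estimator has error at least of order $\sigma^2$.

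The theorems of [7] are not affected, since their grouped assumption is violated at these vectors. But the superiority of the GVL estimator does not extend to the designs on which the same theorems cover the Lasso, and no choice of blocks repairs this.

On the other hand, if $N\ge p^\eta d/\mu$, almost every partition admits order $1/\mu$ active blocks. Blocks of length $\log p$ are then free up to constants, in the range of validity as well as in the rate.

### 4.3 Discussion on the assumptions

*Block coherence.* When required for all supports of $k$ blocks, the conditions of [7] and [9] bound $k\max_{l\ne l'}\|X_{G_l}'X_{G_{l'}}\|$ by a constant. If $p\ge2n$ and the blocks are orthonormal, this maximum is at least $\sqrt{d/(2n)}$ [6, Theorem 1]. When $\mu d\le1/2$, orthonormalizing the blocks changes it by at most a factor 2. Such conditions thus stop at order $\sqrt{n/d}$, whatever the design and the partition.

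Theorem 4.1 passes this limit. Let $X=[I_n,U]$, where $U$ is a normalized Hadamard matrix, so that $\mu=n^{-1/2}$ and $N=p=2n$. For $d\le n^{1/2-\gamma}$, almost every partition admits all supports of $c\sqrt n$ blocks, hence up to order $n^{1-\gamma}$ nonzero coefficients. Gaussian designs admit more blocks [11], but here only the order of the columns is random.

*Random submatrices.* The proof of Theorem 4.1 needs a random set of $m=kd$ columns to be badly conditioned with probability well below $p^{-k}$. To reach that probability, [8, Theorem 3.1] requires $m\lesssim p/(k\|X\|^2\log p)$, which again forces $k\lesssim\sqrt{n/d}$. Proposition 5.1 below supplies the stronger estimate that we need. It concerns only the least eigenvalue, and its first case uses no bound on $\|X\|$.

*Restrictions.* Assumption (B1) bounds all correlations, whereas the condition of [7] is local to the active blocks. Assumption (B2) excludes the case $1/\mu<d\log^3p$. We make no claim for local coherence or outside (B2).

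## 5 Proofs of the main results

**Proof of Proposition 4.1.** We have $\mathbb E\|X_{G_l}'\varepsilon\|_2\le\sigma\sqrt d$ and $\|X_{G_l}\|^2\le1+\mu d\le2$. By Gaussian concentration and a union bound, $\max_l\|X_{G_l}'\varepsilon\|_2\le\lambda/2$ with probability at least $1-u$.

Put $h=\hat\beta_\lambda-\beta^*$ and $s=Card(\Theta)$. On this event, (2.1) gives

$$\|Xh\|_2^2\le3\lambda\sum_{l\in\Theta}\|h_{G_l}\|_2-\lambda\sum_{l\notin\Theta}\|h_{G_l}\|_2.$$

Hence $\|h\|_G\le4\sqrt s\|h\|_2$, and (4.1) yields $\|h\|_2\le2\|Xh\|_2$. It follows that $\|Xh\|_2^2\le6\lambda\sqrt s\|Xh\|_2$. ∎

We turn to Theorem 4.1. Let $\Omega$ be a uniformly random subset of $\{1,\dots,p\}$ of size $m$. Chernoff's bound remains valid for sampling without replacement [10, Theorem 4]: if $0\le a_j\le b$ and $x>0$, then

$$\mathbb P\Big(\sum_{j\in\Omega}a_j\ge x\Big)\le\Big(\frac{em\sum_ja_j}{px}\Big)^{x/b}. \tag{5.1}$$

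The key lemma says that a flat vector supported on $\Omega$ has a substitute of small Euclidean norm on which $H$ acts in almost the same way. Because $H\succeq-I_p$, the quadratic form of $H$ cannot be very negative at such a substitute. The proof uses Maurey's sampling argument [14]. The device of attaching a convex program to each possible sample appears in Barman [2].

**Lemma 5.1** *Assume (B1) and let $\delta=2^{-10}\gamma$. Let $p$ be large, and let $1\le s\le m\le p^{1-\gamma}$ and $t\ge1$ be integers. With probability at least $1-p^{-t-1}$, the following holds. For every $f$ supported on at most $s$ points of $\Omega$ with $\|f\|_\infty\le s^{-1/2}$, there is $\nu\in\mathbb R^p$ such that*

$$\|\nu\|_1\le\sqrt s,\qquad\|H(f-\nu)\|_\infty\le\frac{4\mu\log p}{\sqrt\delta},\qquad\|\nu\|_2^2\le\frac1{64\log p}+\frac{32t}{\gamma s}.$$

**Proof of Lemma 5.1.** Set

$$r=\Big\lceil\frac{\delta s}{\log p}\Big\rceil,\qquad\tau=2\mu\sqrt{\frac{s\log p}r}\le\frac{2\mu\log p}{\sqrt\delta},\qquad x=\frac2\gamma(2r+t+1).$$

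Let $\mathcal F$ be the set of averages of $r$ vectors, with repetitions, from $\{0,\pm\sqrt s\,e_1,\dots,\pm\sqrt s\,e_p\}$. It has at most $(2p+1)^r\le p^{2r}$ elements. For $g\in\mathcal F$, the set

$$\mathcal C_g=\{\nu:\|\nu\|_1\le\sqrt s,\ \|H(\nu-g)\|_\infty\le\tau\}$$

is compact and convex, and contains $g$. Let $\nu_g$ be its point of least Euclidean norm. None of these objects depends on $\Omega$.

*Covering.* Any $f$ with $\|f\|_1\le\sqrt s$ is the mean of a random vector $\zeta$ with values in $\{0,\pm\sqrt s\,e_j\}$. The coordinates of $H\zeta$ are bounded by $\mu\sqrt s$. If $g$ is the average of $r$ independent copies of $\zeta$, Hoeffding's inequality gives

$$\mathbb P(\|H(f-g)\|_\infty>\tau)\le2p\exp\big(-r\tau^2/(2\mu^2s)\big)=2/p<1.$$

So $f\in\mathcal C_g$ for some $g\in\mathcal F$.

*The event.* Let $B_g=\{j:|(\nu_g)_j|>\|\nu_g\|_2\sqrt x/s\}$, a set of at most $s^2/x$ points. Since $x\ge\delta s/\log p$, inequality (5.1) gives, for large $p$,

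$$\mathbb P\big(Card(B_g\cap\Omega)\ge x\big)\le\big(e\,p^{-\gamma}\delta^{-2}\log^2p\big)^x\le p^{-\gamma x/2}=p^{-2r-t-1}.$$

Thus, with probability at least $1-p^{-t-1}$, we have $Card(B_g\cap\Omega)<x$ for all $g\in\mathcal F$.

*The substitute.* On this event, take $f$ as in the statement. Choose $g$ with $f\in\mathcal C_g$ and put $\nu=\nu_g$. The first two claims hold because $f$ and $\nu$ both lie in $\mathcal C_g$. Since $\nu$ is the projection of $0$ on $\mathcal C_g$,

$$\|\nu\|_2^2\le\langle f,\nu\rangle\le\|f_{B_g}\|_2\|\nu\|_2+\|f\|_1\|\nu\|_2\frac{\sqrt x}s\le2\sqrt{\frac xs}\,\|\nu\|_2.$$

Hence $\|\nu\|_2^2\le4x/s\le(8/\gamma)\big(2\delta/\log p+(t+3)/s\big)$, which implies the third claim. ∎

**Proposition 5.1** *There is $c_0\in(0,1)$ with the following property. Assume (B1), let $p$ be large, and suppose that $m\le p^{1-\gamma}$ and $\mu^2m\log^3p\le c_0$. Let $t\ge1$ be an integer such that*

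$$\text{(a)}\quad\mu^2tm\le c_0\qquad\text{or}\qquad\text{(b)}\quad\mu^2t^2\log p\le c_0\log(c_0N/m).$$

*Then, with probability at least $1-2p^{-t}$, every $v$ supported on $\Omega$ satisfies $\|Xv\|_2^2\ge\|v\|_2^2/2$.*

**Proof of Proposition 5.1.** Let $s_0=\lceil2^{11}t/\gamma\rceil$ and $s_i=2^is_0$. Below, $i$ ranges over the indices with $s_i<m$, of which there are at most $2\log p$. With probability at least $1-p^{-t}$, the conclusion of Lemma 5.1 holds for all these $s_i$. We work on this event.

Let $v$ be a unit vector supported on $\Omega$. As is usual for least singular values (see [15]), we separate its large coordinates. Write $v=y+w$, where $y$ keeps the $s_0$ coordinates of largest absolute value.

*The term $w'Hw$.* Let $v_{(1)}\ge v_{(2)}\ge\cdots$ be the ordered absolute values, and put $\alpha_i=\sqrt{s_i}\,v_{(s_i)}$. Then $\alpha_0^2\le\sum_{j\le s_0}v_{(j)}^2$, and $\alpha_i^2\le2\sum_{s_{i-1}<j\le s_i}v_{(j)}^2$ for $i\ge1$. So $\sum_i\alpha_i^2\le2$.

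The part of $v$ with ranks in $(s_i,2s_i]$ equals $\alpha_if_i$, where $f_i$ is as in Lemma 5.1 with $s=s_i$. Thus $w=\sum_i\alpha_if_i$. Let $\nu_i$ be the substitute of $f_i$, and set $\nu=\sum_i\alpha_i\nu_i$. The Cauchy–Schwarz inequality gives

$$\|\nu\|_2^2\le2\Big(\frac1{32}+\frac{64t}{\gamma s_0}\Big)\le\frac18,\qquad\|\nu\|_1\le2\sqrt m,\qquad\|H(w-\nu)\|_\infty\le\frac{8\mu(\log p)^{3/2}}{\sqrt\delta}.$$

Since $\|w\|_1\le\sqrt m$, for small $c_0$ we get

$$|w'Hw-\nu'H\nu|=|\langle H(w-\nu),w+\nu\rangle|\le24\sqrt{c_0/\delta}\le1/8.$$

Now $\nu'H\nu\ge-\|\nu\|_2^2$, so $w'Hw\ge-1/4$. Consequently,

$$\|Xv\|_2^2=1+\langle Hy,y+2w\rangle+w'Hw\ge3/4-2\|(Hy)_\Omega\|_2.$$

*The term $(Hy)_\Omega$.* It remains to show that $\|(Hy)_\Omega\|_2\le1/8$ for all unit vectors $y$ with at most $s_0$ nonzero coordinates. Such vectors satisfy $\|Hy\|_\infty\le\mu\sqrt{s_0}$. This settles case (a) when $c_0$ is small.

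In case (b), a small $c_0$ ensures that

$$768\,\mu^2s_0^2\log p\le\log\big(N/(512em)\big).$$

In particular $\mu s_0\le1$, so $y'Hy\le1$. Put $\Lambda=p/N\ge1$. From $(H+I_p)(\Lambda I_p-H)\succeq0$ we obtain

$$\|Hy\|_2^2\le(\Lambda-1)\,y'Hy+\Lambda\le2p/N.$$

For fixed $y$, apply (5.1) with $a_j=(Hy)_j^2$ and $b=\mu^2s_0$:

$$\mathbb P\big(\|(Hy)_\Omega\|_2\ge1/16\big)\le(512em/N)^{1/(256\mu^2s_0)}\le p^{-3s_0}.$$

Take a $1/2$-net of the unit sphere of each coordinate subspace of dimension $s_0$, with at most $(5p)^{s_0}\le p^{2s_0}$ points in all. With probability at least $1-p^{-s_0}\ge1-p^{-t}$, the bound $1/16$ holds on all the nets. The bound $1/8$ then holds on all the spheres. ∎

**Proof of Theorem 4.1.** Let $K=\lfloor c_0k_*/2\rfloor$, $m=Kd$ and $t=2K$. By (3.2), $K$ is large when $p$ is. By (B2) and (3.2), we have $m\le p^{1-\gamma}$ and $\mu^2m\log^3p\le c_0$.

If $J_*=d$, then $\mu^2tm\le c_0^2/2$, and (a) holds. If $J_*<d$, then (b) holds, because

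$$\mu^2t^2\log p\le\frac{c_0^2\log p}{J_*}=c_0^2\log\frac N{k_*d}\le c_0\log\frac{c_0N}m.$$

In a uniformly random partition, the union of $K$ blocks with given labels is distributed as $\Omega$. There are at most $p^K$ such unions. Set $A=X'X-I_p/2$. By Proposition 5.1, with probability at least $1-2p^{-K}$, we have $v'Av\ge0$ for every $v$ supported on at most $K$ blocks.

We pass to arbitrary vectors by a block form of Oliveira's transfer argument [13]. Given $h\ne0$, let $\zeta$ equal $\|h\|_G\,h_{G_l}/\|h_{G_l}\|_2$ with probability $\|h_{G_l}\|_2/\|h\|_G$. Then $\mathbb E\zeta=h$. Also $\zeta'A\zeta\le\frac32\|h\|_G^2$, since $\|X_{G_l}\|^2\le2$. The average $\bar\zeta$ of $K$ independent copies is supported on at most $K$ blocks, so

$$0\le\mathbb E\,\bar\zeta'A\bar\zeta\le\Big(1-\frac1K\Big)h'Ah+\frac3{2K}\|h\|_G^2.$$

This is (4.1) with $k=(K-1)/96$. For small $c$ and large $p$, we have $(K-1)/96\ge ck_*$ and $2p^{-K}\le p^{-ck_*}$. ∎

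The lower bounds rest on the next lemma. Its two cases, overfitting for small $\lambda$ and bias at a large signal for large $\lambda$, follow the dichotomy described by Bellec [3]. Call a design *regular* if it is an invertible $p\times p$ matrix and $\|Xv\|_2\ge\|v\|_2/2$ on some subspace of dimension at least $p/2$.

**Lemma 5.2** *Let $X$ be regular, let $p$ be large and let $p^{-\gamma/2}\le a\le1$. Suppose that a vector $h$ and a set $\mathcal B$ of blocks satisfy*

$$\Delta:=\sum_{l\in\mathcal B}\|h_{G_l}\|_\infty-\sum_{l\notin\mathcal B}\|h_{G_l}\|_2>0,\qquad\frac{d\Delta^2}{\|Xh\|_2^2}\ge\frac{ap}4.$$

*Then $(X,G)$ fails at $(Card(\mathcal B),a)$.*

**Proof of Lemma 5.2.** For $l\in\mathcal B$, let $j_l$ maximize $|h_j|$ on $G_l$. Set $\beta^*=D\sum_{l\in\mathcal B}\operatorname{sign}(h_{j_l})e_{j_l}$, where $\operatorname{sign}(0)=1$ and $D$ is chosen below.

Let $W=ap/4$. Let $\Pi$ be the projection on the left singular vectors of $X$ with singular value at least $1/2$. Its rank is at least $p/2$. By the chi-square and Gaussian tail bounds, the inequalities

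$$\|\Pi\varepsilon\|_2\ge\sigma\sqrt p/2,\qquad\langle\varepsilon,Xh\rangle\le\sigma\sqrt W\,\|Xh\|_2/32$$

both hold with probability at least $1-e^{-p/32}-e^{-W/2048}\ge1-e^{-\sqrt p}$.

On this event, fix any $\lambda\ge0$ and put $E=X(\hat\beta_\lambda-\beta^*)$. It suffices to prove that $\|E\|_2\ge\sigma\sqrt W/32$. The optimality condition is

$$X'(\varepsilon-E)=\lambda z,$$

where $\|z_{G_l}\|_2\le1$ for all $l$, and $z_{G_l}$ is the direction of $(\hat\beta_\lambda)_{G_l}$ whenever the latter is nonzero.

- *The case $\lambda\le\sigma\sqrt d/8$.* We have $\|\Pi(\varepsilon-E)\|_2\le2\lambda\|z\|_2\le2\lambda\sqrt{p/d}\le\sigma\sqrt p/4$. Hence $\|E\|_2\ge\sigma\sqrt p/4$.

- *The case $\lambda>\sigma\sqrt d/8$.* We may assume that $\|E\|_2\le\sigma\sqrt p$. Then $\|\hat\beta_\lambda-\beta^*\|_2\le D_0:=\sigma\sqrt p\,\|X^{-1}\|$. If $D>D_0$ and $l\in\mathcal B$, the vector $z_{G_l}$ lies within $2D_0/D$ of $\operatorname{sign}(h_{j_l})e_{j_l}$. So a sufficiently large $D$, independent of $\lambda$ and $\varepsilon$, gives $\langle z,h\rangle\ge\Delta/2$. Therefore $\langle\varepsilon-E,Xh\rangle\ge\lambda\Delta/2$, and

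$$\|E\|_2\ge\frac{\lambda\Delta}{2\|Xh\|_2}-\frac{\sigma\sqrt W}{32}\ge\frac{\sigma\sqrt W}{32}.\qquad∎$$

**A basic design.** The simplest obstruction is a nearly flat simplex, of the kind used to show that coherence conditions for $\ell_1$ recovery are sharp (compare [5]). Let $M$ be the power of two in $[2/\mu,4/\mu)$, and let $P=\{1,\dots,M\}$. By (B2), $M\le p/4$ for large $p$. Choose the columns $(x_j)_{j\in P}$ in the span of $(e_j)_{j\in P}$ so that

$$X_P'X_P=(1+\omega)I_M-\omega\mathbf 1\mathbf 1',\qquad\omega=\frac{1-1/(Mp)}{M-1}\le\mu.$$

Then $\|X_P\|^2\le2$ and $\|X_P\mathbf 1\|_2^2=1/p$. Apply Lemma 5.2 with $h=\mathbf 1_P$ and with $\mathcal B$ the set of blocks meeting $P$, so that $\Delta\ge1$. Writing $B(I)$ for the number of blocks that meet a set $I$, we obtain:

$$\text{for every regular design with these first }M\text{ columns, }(X,G)\text{ fails at }(B(P),1). \tag{5.2}$$

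Let $X^0$ be the design completed by $x_j=e_j$ for $j\notin P$. It is regular and has $\|H\|\le1$, so it satisfies (B1) for every $N$.

**Proof of Theorem 4.2.** Let $c_1=\gamma/3600$ and $r=\lfloor c_1J_*\rfloor$. If $r<100$, then $B(P)\le4/\mu=4k_*\sqrt{J_*}\le Ck_*$ for every partition, and $X^0$ proves the claim. From now on, suppose that $r\ge100$.

*The design.* Set

$$k=\Big\lceil\frac4{\mu\sqrt r}\Big\rceil,\qquad\theta=\min\Big(1,\frac{k_*d}N\Big),\qquad\rho=\frac{\theta r}d\le c_1.$$

Then $k\le5/(\mu\sqrt r)\le\min(1/(2\mu),Ck_*)$. By (3.2), $\theta^r\ge p^{-c_1}\ge p^{-\gamma/2}$. Hence $\rho p\ge\theta^rp/d\ge p^{\gamma/2}$.

Take disjoint sets $S$ and $T$ of sizes $k$ and $\lceil2\rho p\rceil\le3\rho p$, and define

$$x_j=\mu\mathbf 1_S+\sqrt{1-\mu^2k}\;e_j\quad(j\in T),\qquad x_j=e_j\quad(j\notin T).$$

The columns have unit norm, and the nonzero correlations are $\mu$ and $\mu^2k\le\mu$. The design is invertible, and the subspace $\{v:v_S=0,\ \sum_{j\in T}v_j=0\}$ shows that it is regular. By (3.1),

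$$Q:=\mu^2k\,Card(T)\le\frac{15\mu\sqrt r\,\theta p}d\le15\sqrt{c_1}\,\frac pN\le\frac p{4N}.$$

Thus $\|H\|\le\sqrt Q+Q\le p/N$, and (B1) holds.

*The partition.* Drawing the partition at random is equivalent to fixing it and drawing $(S,T)$ at random. Each of the two sets is then uniform among the sets of its size.

The mean number of pairs of points of $S$ sharing a block is at most $k^2d/(2p)$, and $B(S)$ is at least $k$ minus the number of such pairs. By Markov's inequality, $B(S)\ge k/2$ except with probability $kd/p\le p^{-\gamma}/2$.

To study $T$, attach independent uniform labels in $[0,1]$ to the variables, and realize $T$ as the set of variables with the smallest labels. Let $T_0$ be the set of variables with label at most $\rho$. By Chernoff's bound, $T_0\subseteq T$ except with probability $e^{-\rho p/3}$.

The set $T_0$ is distributed as a Bernoulli$(r/d)$ set in which each point is then kept with probability $\theta$. The binomial law with parameters $d$ and $r/d$ has median $r$. So each block, independently, contains at least $r$ points of $T_0$ with probability at least $\theta^r/2$. There are therefore at least $p\theta^r/(4d)$ such blocks, except with probability $\exp(-p^{\gamma/2}/16)$.

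In total, for large $p$ and all but a fraction $p^{-\gamma}$ of the partitions, $B(S)\ge k/2$ and some $L\ge p\theta^r/(4d)$ blocks contain at least $r$ points of $T$ each.

*The vector $h$.* Let $T_1$ consist of exactly $r$ points of $T$ from each of these $L$ blocks. Put

$$h=\mathbf 1_S-\frac{\mathbf 1_{T_1}}{\mu rL}.$$

The components along $\mathbf 1_S$ cancel in $Xh$, so $\|Xh\|_2^2\le1/(\mu^2rL)$. The second term of $h$ has $\|\cdot\|_G$ norm $1/(\mu\sqrt r)$. With $\mathcal B$ the set of blocks meeting $S$, we get

$$\Delta\ge\frac k2-\frac1{\mu\sqrt r}\ge\frac1{\mu\sqrt r},\qquad\frac{d\Delta^2}{\|Xh\|_2^2}\ge dL\ge\frac{p\theta^r}4.$$

By Lemma 5.2, $(X,G)$ fails at $(k,\theta^r)$. We have $\theta^r\ge p^{-\gamma/2}$ in general, and $\theta=1$ when $N=1/\mu$. ∎

**Proof of Theorem 4.3.** For (i), permute the columns of $X^0$ so that $P$ meets $\lceil M/d\rceil\le5/(\mu d)$ blocks, and apply (5.2).

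For (ii), the previous construction is not enough, because an adapted partition can pack $S$ into a few blocks. We attach an approximate linear relation to every dyadic interval of $P$ down to a certain scale. Any partition then either packs all of $P$, or spreads one of these intervals over a critical number of blocks.

*The design.* Let $q=\lceil\log_2d\rceil$. For $0\le i<q$, cut $P$ into $2^i$ equal intervals, called the intervals of level $i$. This is possible because $2^{q-1}<d\le M$. Let $R$ be the largest multiple of $2^{q-1}$ not exceeding $3p/(4q)$. Since $qd\le d^2\le p^{1-\gamma}$, we have $R\ge p/(2q)$ for large $p$.

Choose disjoint sets $T_0,\dots,T_{q-1}$ of size $R$ outside $P$. To the intervals $I$ of level $i$, assign pairwise orthogonal vectors $\xi_I\in\{-1,1\}^{T_i}$, extended by zero to $\mathbb R^p$. They can be obtained by repeating the columns of a Hadamard matrix of order $2^i$. Let $b=\mu/4$. Keep the columns $X_P$ of the basic design and, for $j\in T_i$, set

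$$f_j=\sum_{I\text{ of level }i}\xi_I(j)\mathbf 1_I\in\{-1,1\}^P,\qquad x_j=bX_Pf_j+a_je_j,$$

where $a_j>0$ makes $x_j$ a unit vector. Since $b^2\|X_Pf_j\|_2^2\le2b^2M\le\mu/2$, we have $1/2\le a_j\le1$. All remaining columns are $x_j=e_j$.

The correlation between two columns of $\bigcup_iT_i$ is at most $2b^2M\le\mu$ in absolute value. That between such a column and a column of $P$ is at most $b(1+\omega(M-1))\le\mu$. The design is block triangular and invertible. It is regular, because $\|Xv\|_2\ge\|v\|_2/2$ on the subspace $\{v:v_P=0,\ \sum_jv_jf_j=0\}$, whose codimension is at most $2M\le p/2$.

For an interval $I$ of level $i$, let $h^I=\mathbf 1_I-\xi_I/(bR)$. Orthogonality gives $\sum_{j\in T_i}\xi_I(j)f_j=R\mathbf 1_I$, so the terms involving $X_P$ cancel in $Xh^I$. For every partition, it follows that

$$\|Xh^I\|_2^2\le\frac1{b^2R},\qquad\Big\|\frac{\xi_I}{bR}\Big\|_G\le\tau:=\frac1b\sqrt{\frac p{dR}}. \tag{5.3}$$

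Moreover,

$$\frac4{\mu\sqrt d}\le\tau\le\frac{4\sqrt{2q}}{\mu\sqrt d}\le\frac{10\sqrt{\log d}}{\mu\sqrt d}.$$

*The choice of the interval.* Fix any partition. If $B(P)\le4\tau$, then (5.2) gives the result.

Otherwise, start from $P$ and repeatedly pass to a half that meets the larger number of blocks. Each step divides $B$ by at most two. The intervals of the last level have length at most $2M/d\le4\tau$. We therefore reach an interval $I$ with

$$2\tau<B(I)\le4\tau.$$

Take $h=h^I$, and let $\mathcal B$ be the set of blocks meeting $I$. By (5.3), $\Delta\ge B(I)-\tau\ge\tau$ and

$$\frac{d\Delta^2}{\|Xh^I\|_2^2}\ge d\tau^2b^2R=p.$$

Lemma 5.2 shows that $(X,G)$ fails at $(4\tau,1)$. ∎
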